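# Regularization Parameter Selection under Unknown Finite-Range Noise: Calibrated Double Models and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-model rules choose a regularization parameter without a noise level, but they need a prescribed target and carry no accuracy guarantee. We determine when the best Tikhonov parameter can be found from one blurred image with neither input. The point-spread function is known and finitely supported, the parameter ranges over a fixed compact set, and the number $n$ of pixels grows. The scene needs only bounded second moments. The noise is centred, with bounded fourth moments and dependence range $R$, and its law is otherwise unknown.

For every blur, an explicit modulus bounds the excess mean squared error of a surrogate-based rule over the oracle for the original operator. No rule improves on this order for all quadratic penalties and candidate sets. For symmetric blurs of radius $r$ whose spectral zeros satisfy a generic nondegeneracy condition, the optimal rate is $n^{-1/3}$ if $R<r$ and $1/\log n$ if $r\le R<2r$, while no rule is uniformly consistent if $R\ge2r$. In the first regime, the discrepancies between shifted models at a very small parameter give an optimal rule. For stationary Gaussian noise, the same calibration gives an oracle inequality for box-constrained convex penalties, including total variation.

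## 1 Introduction

We study the deblurring problem
$$
b=p*x+\eta ,
$$
in which a scene $x$ is blurred by a known point-spread function (PSF) $p$ and recorded, with noise $\eta$, on $n=N^2$ pixels. Tikhonov regularization produces a family of reconstructions $x_\lambda$. The user would like the *oracle* weight, the $\lambda$ whose reconstruction is closest to $x$.

The classical routes to this weight rely on a description of the noise. The discrepancy principle uses its norm [17], unbiased risk estimation uses its covariance [9, 19], and generalized cross-validation is designed for white noise [11]. Rules that use only the data cannot converge for worst-case noise [1]. Positive results assume more, for example a random model for the solution [2] or repeated measurements [12]. A photograph, however, is a single measurement of an arbitrary scene, and its noise is signal-dependent and correlated between nearby pixels.

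Double-model methods were proposed for this situation [15, 21]. They reconstruct the data with two slightly different models and adjust $\lambda$ until the disagreement meets a target. In the Structured-Surrogate Double-Model (SSDM) framework of Español, Juvonen, Siltanen, Trombini and Wu [10], both models are Fourier-diagonal surrogates, and the weight is then transferred to the original operator, following [4]. These authors establish when a target determines a unique weight. They leave open how to infer the target from data and how accurate the transferred reconstruction is.

Behind both questions lies a more basic one: for which blurs and which noise does one image determine the oracle weight at all? Two observations suggest that the answer depends on length scales. If $\eta=p*w$ with independent $w_j$, then $b=p*(x+w)$, and noise cannot be told from texture. Such noise is correlated over the diameter of the PSF. On the other hand, at a zero of the transfer function the data contain only noise, and short-range noise may be determined by what is seen there.

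The second observation gives a use to a part of the SSDM curve that is set aside in [10]. For very small weights, the discrepancy is governed by the frequencies that the blur nearly removes. We use it to calibrate the selection:
$$
\text{shift discrepancies at a tiny weight}\;\longrightarrow\;\text{noise spectrum}\;\longrightarrow\;\widehat\lambda\;\longrightarrow\;x_{\widehat\lambda}(A).
$$
We measure a rule by its *regret*, the expected excess of its mean squared error over that of the oracle for the original operator $A$. For a symmetric PSF of radius $r$ that is regular in the sense of Definition 4.1, the best worst-case regret is as follows.

| Dependence range of the noise | Order of the minimax regret |
|---|---|
| $R<r$ | $n^{-1/3}$ |
| $r\le R<2r$ | $1/\log n$ |
| $R\ge 2r$ | $1$ |

Regular PSFs include uniform horizontal motion blur of odd length and almost every small symmetric perturbation of the weights of a pixelated disc. The upper bounds cover all deterministic scenes with values in $[-1,1]$. The lower bounds use Gaussian random scenes, and Theorem 4.3 specifies the candidate sets for which they hold.

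Several ingredients have a history. Estimating noise from the most attenuated components is established practice in regularization [18], and electron microscopists fit the noise background through the zeros of the transfer function [22]. EigenPrism [13] separates signal energy from white noise by optimizing weights on singular components, under a Gaussian random design. UNSURE [20] allows unknown noise correlations by constraining the estimator, at a cost in accuracy. Our proofs use tapering against edge effects [5], locality of inverses of band matrices [6], and the duality between linear estimation and two-point testing [7, 8]. To our knowledge, the minimax rate for a general blur, the two thresholds, and the optimality of a double-model rule are new.

The contributions are:

- the order of the minimax regret for every finitely supported PSF and every dependence range, in the worst case over penalties and candidate sets, and a necessary and sufficient condition for consistency (Theorem 3.2, Corollary 3.3);
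- the thresholds at the radius and the diameter of a regular PSF (Theorem 4.3);
- an explicit double-model rule without a target that attains the optimal rate below the first threshold, after transfer and despite boundary mismatch (Theorem 4.4);
- an oracle inequality for box-constrained convex penalties under stationary Gaussian noise (Theorem 5.1).

Section 2 sets up the problem and the rule. Section 3 treats general blurs, Section 4 regular blurs, and Section 5 convex penalties. Four supporting arguments are deferred to the appendix.

## 2 The calibrated framework

**Notation.** Integrals, the norms $\|\cdot\|_q$ and the measure $|\cdot|$ refer to normalized Lebesgue measure on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. A norm without subscript is a Euclidean or operator norm. We put $\widehat v(\omega)=\sum_jv_je^{-ij\cdot\omega}$. The PSF $p:\mathbb Z^2\to\mathbb R$ is nonzero and finitely supported, and
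$$
\nu=\widehat p,\qquad a=|\nu|,\qquad r=\max\{|h|:p_h\neq0\}.
$$
Thus $a$ is even and positive almost everywhere. The window is $\Omega=\{1,\dots,N\}^2$, and $d_j=\operatorname{dist}(j,\mathbb Z^2\setminus\Omega)$. The data are $b_j=(p*x)_j+\eta_j$ for $j\in\Omega$.

**Assumption 2.1 (Scene and noise).** The scene satisfies $\mathbb Ex_j^2\le1$ for all $j\in\mathbb Z^2$. Conditionally on $x$, the $\eta_j$ have mean zero and fourth moments at most $1$, and any two subfamilies whose index sets are more than $R$ apart are independent.

The noise may be non-Gaussian, nonstationary and signal-dependent. Independent noise is the case $R=0$. The bounds $1$ only fix units, since our Tikhonov rules are unchanged when $b$ is rescaled.

**The original problem.** Let $\Omega'\supset\Omega$ be finite and $A:\mathbb R^{\Omega'}\to\mathbb R^\Omega$. We assume that, for some $\kappa\ge r$ independent of $N$,
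$$
\|A\|\le\kappa,\qquad A_{jk}=0\ \text{ if }|j-k|>\kappa,\qquad A_{jk}=p_{j-k}\ \text{ if }d_j>\kappa .
$$
This covers zero and reflexive boundary conditions, and the truncated convolution whose unknown extends beyond the window. The boundary model need not be correct for the scene.

A *penalty* is a strictly positive, even trigonometric polynomial $\mu$. Let $T$ be the compression to $\Omega'$ of the convolution with symbol $\mu$, so that $\mu=1$ gives the identity. Set
$$
x_\lambda(A)=(A^*A+\lambda T)^{-1}A^*b,\qquad
\mathcal L(\lambda)=\frac1n\sum_{j\in\Omega}\bigl(x_\lambda(A)_j-x_j\bigr)^2 .
$$
Let $\Lambda\subset(0,\infty)$ be compact, with least element $\lambda_0$ and greatest element $\lambda_1$. The regret of a rule $\widehat\lambda(b)\in\Lambda$ is $\mathbb E[\mathcal L(\widehat\lambda)-\min_\Lambda\mathcal L]$. The *minimax regret* $\mathcal R_N(\Lambda)$ is the infimum, over all measurable rules, of the supremum of the regret under Assumption 2.1.

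Positive constants $c,C$ may depend on $p,R,\mu,\kappa,\lambda_0,\lambda_1$. They never depend on $N$, on the taper below, or on the law of $(x,\eta)$. The symbol $\asymp$ denotes two-sided bounds with such constants, for large $N$.

**Step 1: a surrogate and a taper.** The surrogate $\widetilde A$ is convolution with $p$ on $\ell^2(\mathbb Z^2)$. For a width $1\le\ell\le N$, put $\varphi_j=\min(1,d_j/\ell)$, and let $y=\varphi b$, extended by zero. Define
$$
m_\lambda=\frac1{a^2+\lambda\mu},\qquad \Pi=\frac{|\widehat y|^2}{n}.
$$
The surrogate reconstruction $\widetilde x_\lambda$ has Fourier transform $\overline\nu m_\lambda\widehat y$. Each integral $\int w\Pi$ is a fixed linear combination of the sample autocovariances of $y$, which zero-padded FFTs supply.

**Step 2: calibrate.** Let $V_R$ be the real span of the functions $\cos(h\cdot\omega)$ with $h\in\mathbb Z^2$ and $|h|\le R$. The spatially averaged noise spectrum
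$$
P_\eta(\omega)=\frac1n\sum_{j,k}\varphi_j\varphi_k\,\mathbb E(\eta_j\eta_k\mid x)\cos\bigl((j-k)\cdot\omega\bigr)
$$
belongs to $V_R$. Compute an estimate $\widehat P\in V_R$ of it from $\Pi$. Sections 3.3 and 4.2 give two constructions.

**Step 3: select.** For $P\in V_R$, put
$$
G_P(\lambda)=\int m_\lambda P,\qquad
\mathcal C(\lambda;P)=\int(a^2m_\lambda^2-2m_\lambda)\,\Pi+2G_P(\lambda).
$$
This is the usual risk estimate for the surrogate, with noise spectrum $P$. Let $\widehat\lambda$ be the smallest minimizer of $\mathcal C(\cdot\,;\widehat P)$ on $\Lambda$.

**Step 4: transfer.** Return $x_{\widehat\lambda}(A)$. This is the only solve with $A$.

## 3 The cost of an unknown noise spectrum

A change $P$ in the noise spectrum can escape detection in two ways. A part of the form $a^2f$ can be attributed to the scene, at an energy cost $\|f\|_1$. A part $g$ with $N\|g\|_2$ small is hidden by sampling fluctuations. We show that these are the only obstructions.

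### 3.1 The calibration modulus and the main theorem

**Definition 3.1 (Calibration modulus).** For $P\in V_R$, let
$$
\|P\|_{(N)}=\inf\bigl\{\|f\|_1+N\|g\|_2:\ P=a^2f+g\bigr\},\qquad
\varepsilon_N=\max_{0\ne P\in V_R}\frac{\|P\|_\infty}{\|P\|_{(N)}} .
$$

Since $\|P\|_1\le C\|P\|_{(N)}$ and $V_R$ is finite-dimensional, $\|\cdot\|_{(N)}$ is a norm and $\varepsilon_N\le C$. Taking $P=g=1$ gives $\varepsilon_N\ge1/N$. For every $\delta>0$,
$$
\|P\|_{(N)}\le\int_{a>\delta}\frac{|P|}{a^2}+N\Bigl(\int_{a\le\delta}P^2\Bigr)^{1/2},\tag{1}
$$
$$
\int_{a>\delta}\frac{|P|}{a^2}\le\max\Bigl(1,\frac1{N\delta^2}\Bigr)\|P\|_{(N)},\tag{2}
$$
$$
\int_{a\le\delta}|P|\le\max\Bigl(\delta^2,\frac{|\{a\le\delta\}|^{1/2}}N\Bigr)\|P\|_{(N)}.\tag{3}
$$
The first bound follows by splitting $P$ at $a=\delta$. The others follow from $|P|\le a^2|f|+|g|$ and the Cauchy–Schwarz inequality. By (1) with $P=1$ and $\delta$ arbitrarily small,
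$$
N\varepsilon_N\to\infty .\tag{4}
$$

**Theorem 3.2 (Minimax regret for a general blur).** Fix $p$ and $R$.

1. *Upper bound.* There are a taper and an estimate $\widehat P$, constructed from $p$, $R$ and $N$ only, such that $\mathbb E\|\widehat P-P_\eta\|_\infty\le C\varepsilon_N$ under Assumption 2.1. For every penalty and every $\Lambda$, Steps 1–4 then have regret at most $C\varepsilon_N$.
2. *Lower bound.* For every penalty, every $\Lambda=\{\lambda_0,\lambda_1\}$ with $\lambda_0<\lambda_1$, and every nonzero $P\in V_R$,
$$
\mathcal R_N(\Lambda)\ge c\,\frac{|G_P(\lambda_0)-G_P(\lambda_1)|}{\|P\|_{(N)}}-\frac CN ,\tag{5}
$$
with constants independent of $P$.
3. *Sharpness.* If $R=0$, then $\mathcal R_N(\{\lambda_0,\lambda_1\})\asymp\varepsilon_N$ for every penalty and all $\lambda_0<\lambda_1$. For general $R$, there is a finite set of penalties over which the largest value of $\mathcal R_N(\{1,2\})$ is $\asymp\varepsilon_N$.

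**Corollary 3.3 (When selection is possible).** The minimax regret tends to zero for all penalties and all $\Lambda$ if and only if no nonzero $P\in V_R$ satisfies $P/a^2\in L^1$. For independent noise, this holds if and only if $\nu$ has a zero.

*Proof.* By Theorem 3.2, the first property is equivalent to $\varepsilon_N\to0$. If $P\ne0$ and $P/a^2\in L^1$, then $\|P\|_{(N)}\le\|P/a^2\|_1$, so $\varepsilon_N\ge c$. Conversely, suppose that $\|P_N\|_\infty=1$ and $\|P_N\|_{(N)}\le C$ along a subsequence. By (2), any limit point $P$ satisfies $\int_{a>\delta}|P|/a^2\le C$ for all $\delta>0$, so $P/a^2\in L^1$.

For $R=0$ the condition reads $\int a^{-2}=\infty$. Since $a$ is Lipschitz and the torus is two-dimensional, this holds exactly when $a$ vanishes somewhere. ∎

The condition $\int a^{-2}=\infty$ is also Kolmogorov's criterion for exact interpolation of a stationary process with spectral density $a^2$ [16]. Here it says that the zeros which make deblurring ill-posed are what make the oracle weight identifiable.

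### 3.2 From the periodogram to the transferred error

Put $u=\varphi x$, $\xi=\varphi\eta$ and $s=\varphi\,(p*x)$. Then $y=s+\xi$ and $s=\widetilde Au+e$, where
$$
e_j=\sum_hp_h(\varphi_j-\varphi_{j-h})x_{j-h}.
$$
The field $e$ is supported on $O(N\ell)$ sites, and $\mathbb Ee_j^2\le C\ell^{-2}$. Hence
$$
\mathbb E\|e\|^2\le CN/\ell,\qquad \sum_j(\mathbb Ee_j^2)^{1/2}\le CN .\tag{6}
$$
Let $W$ be the convolution with a bounded, real, even symbol $w$. Then $\mathbb E(\langle\xi,W\xi\rangle\mid x)=n\int wP_\eta$. Finite-range dependence gives (Appendix A.1)
$$
\mathbb E\langle Ws,\xi\rangle^2\le C\,\mathbb E\|Ws\|^2,\qquad
\mathbb E\Bigl(\langle\xi,W\xi\rangle-n\!\int\! wP_\eta\Bigr)^2\le Cn\|w\|_2^2 .\tag{7}
$$

**Lemma 3.4 (Weighted periodogram).** For every such $w$,
$$
\mathbb E\Bigl|\int w(\Pi-P_\eta)\Bigr|\le C\Bigl(\|a^2w\|_\infty+\frac{\|w\|_2}N+\frac{\|w\|_\infty}{N\ell}\Bigr).
$$

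*Proof.* We have $n\int w\Pi=\langle s,Ws\rangle+2\langle Ws,\xi\rangle+\langle\xi,W\xi\rangle$. By (6) and $\mathbb E\|u\|^2\le n$,
$$
K:=\mathbb E\int|w|\,|\widehat s|^2\le2n\|a^2w\|_\infty+C\|w\|_\infty N/\ell .
$$
This bounds the expected modulus of the first term. By (7), that of the second is at most $C(\|w\|_\infty K)^{1/2}\le C(\|w\|_\infty+K)$. The third differs from $n\int wP_\eta$ by at most $CN\|w\|_2$ in mean. Divide by $n$ and use $\ell\le N$. ∎

**Lemma 3.5 (The criterion tracks the original error).**
$$
\mathbb E\sup_{\lambda_0\le\lambda\le\lambda_1}\Bigl|\mathcal L(\lambda)-\mathcal C(\lambda;P_\eta)-\frac{\|u\|^2}n\Bigr|\le\frac{C\ell}N .
$$
Consequently, the regret of Steps 1–4 is at most
$$
C\bigl(\ell/N+\mathbb E\|\widehat P-P_\eta\|_\infty\bigr).\tag{8}
$$

*Proof.* Appendix A.2 shows that
$$
\mathbb E\sup_\lambda\bigl|n\mathcal L(\lambda)-\|\widetilde x_\lambda-u\|^2\bigr|\le CN\ell .\tag{9}
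$$
Let $M_\lambda$ be the convolution with symbol $m_\lambda$. Since $\langle\widetilde x_\lambda,u\rangle=\langle M_\lambda y,\widetilde Au\rangle$ and $\widetilde Au=y-\xi-e$,
$$
\|\widetilde x_\lambda-u\|^2=n\,\mathcal C(\lambda;P_\eta)+\|u\|^2+2X(\lambda),
$$
$$
X(\lambda)=\langle M_\lambda s,\xi\rangle+\Bigl(\langle M_\lambda\xi,\xi\rangle-n\!\int\! m_\lambda P_\eta\Bigr)+\langle M_\lambda y,e\rangle .
$$
The first two terms have expected modulus $O(N)$ by (7). The symbols $m_\lambda$ are uniformly smooth, so their kernels are uniformly summable and $\mathbb E(M_\lambda y)_j^2\le C$. The third term is therefore $O(N)$ in mean by (6).

The same bounds hold with $\partial_\lambda m_\lambda$ in place of $m_\lambda$. Thus $\mathbb E\sup|X|\le\mathbb E|X(\lambda_0)|+\int_{\lambda_0}^{\lambda_1}\mathbb E|X'|\,d\lambda\le CN$, which proves the first claim. Finally, $|\mathcal C(\lambda;\widehat P)-\mathcal C(\lambda;P_\eta)|\le C\|\widehat P-P_\eta\|_\infty$, and minimizing a uniform approximation of a function loses at most twice the approximation error. ∎

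If $P_\eta$ were known, $\ell=1$ would give regret $O(n^{-1/2})$. By (4), the rate $\varepsilon_N$ is slower than this for every blur.

### 3.3 An optimal calibration

*Proof of Theorem 3.2(1).* Write $\varepsilon=\varepsilon_N$. On $L^2$, define the seminorm
$$
q(F)=\inf\bigl\{\|f\|_1+N\|g\|_2+n\varepsilon\|g'\|_1:\ F=a^2f+g+g'\bigr\}.
$$
The third component will control leakage from the boundary. We claim that
$$
\|P\|_\infty\le4\varepsilon\,q(P),\qquad P\in V_R.\tag{10}
$$
Normalize $\|P\|_\infty=\varepsilon$, so that $\|P\|_{(N)}\ge1$. Take any decomposition of $P$, and replace each of its summands $F_i$ by $P|F_i|/\sum_k|F_k|$, with $0/0=0$. This *shrinking* preserves the sum, and the new summand has modulus at most $\min(|F_i|,|P|)$.

If the resulting decomposition has cost $z$, then $N\|g'\|_2\le(n\varepsilon\|g'\|_1)^{1/2}\le\sqrt z$. Merging $g'$ with $g$ gives $1\le\|P\|_{(N)}\le z+\sqrt z$. Hence $z\ge1/4$, which proves (10).

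Fix $|h|\le R$. By (10) and the Hahn–Banach theorem, the functional $P\mapsto\int P\cos(h\cdot\omega)$ on $V_R$ has an extension to $L^2$ bounded by $4\varepsilon q$. Since $q(F)\le N\|F\|_2$, the extension is integration against some $w_h\in L^2$. Testing against each of the three kinds of summand gives
$$
\|a^2w_h\|_\infty\le4\varepsilon,\qquad\|w_h\|_2\le4N\varepsilon,\qquad\|w_h\|_\infty\le4n\varepsilon^2 .
$$
We may replace $w_h$ by its even part. Set
$$
\ell=N\min(\varepsilon,1),\qquad
\widehat P=\sum_{|h|\le R}\Bigl(\int w_h\Pi\Bigr)\cos(h\cdot\omega).
$$
The same formula with $P_\eta$ in place of $\Pi$ returns $P_\eta$. Lemma 3.4 therefore gives $\mathbb E\|\widehat P-P_\eta\|_\infty\le C\varepsilon$, and (8) bounds the regret. ∎

### 3.4 Why no rule does better

*Proof of Theorem 3.2(2).* Normalize $\|P\|_{(N)}=1$. By symmetrizing and shrinking, choose even $f,g$ with
$$
P=a^2f+g,\qquad\|f\|_1+N\|g\|_2\le2,\qquad|a^2f|,\ |g|\le|P|\le C .
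$$

*Two models.* Fix an even function $0\le S_*\le1$ that is not almost everywhere zero. Here $S_*=1$ suffices, and Appendix A.3 uses another choice. Let the scene and the noise be independent, centred, stationary Gaussian fields with spectral densities
$$
S_\pm=S_0\mp tf,\qquad P_\pm=\sigma^2\pm tP,\qquad\text{where }S_0=\gamma S_*+t|f| .
$$
We take $\sigma^2$ small and then $t/\sigma^2$ small, independently of $N$ and $P$. To choose $\gamma$, put
$$
B_S(\lambda)=\int(1-a^2m_\lambda)^2S,\qquad U(\lambda)=\int a^2m_\lambda^2,\qquad
\varrho=\gamma B_{S_*}+tB_{|f|}+\sigma^2U .
$$
The function $U$ is strictly decreasing, $B_{S_*}$ is strictly increasing, and $B_{|f|}$ is nondecreasing with values in $[0,2]$. Hence some $\gamma\in[0,C\sigma^2]$ gives $\varrho(\lambda_0)=\varrho(\lambda_1)$. As $\Lambda$ has two points,
$$
\varrho(\lambda_0)=\varrho(\lambda_1)=\min_\Lambda\varrho .\tag{11}
$$
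This is the only property of $\Lambda$ used below.

We have $S_\pm\ge0$, $\int S_\pm\le\gamma+4t$ and $\sigma^2/2\le P_\pm\le2\sigma^2$. Since $P_\pm\in V_R$ and the noise is Gaussian, both models satisfy Assumption 2.1.

*The models are hard to distinguish.* The data have spectral densities
$$
a^2S_\pm+P_\pm=F_0\pm tg,\qquad F_0=a^2S_0+\sigma^2,
$$
which lie in $[\sigma^2/2,C]$. Their covariance matrices $\Sigma_\pm$ on $\Omega$ differ by a matrix $\Delta$ with $\|\Delta\|_F^2\le n\|2tg\|_2^2\le16t^2$. The symmetrized Kullback–Leibler divergence is
$$
\tfrac12\operatorname{tr}(\Delta\Sigma_-^{-1}\Delta\Sigma_+^{-1})\le32t^2/\sigma^4 .
$$
By Pinsker's inequality, the two data laws are within total variation distance $1/2$.

*The error curves differ.* Apply Lemma 3.5 with $\ell=1$. Then $P_\eta=P_\pm+O(1/N)$. Put $\chi_\lambda=a^2m_\lambda^2-2m_\lambda$. The Gaussian quadratic form $\int\chi_\lambda\Pi$ has variance $O(1/n)$, because $\chi_\lambda$ and the data spectrum are bounded. Its mean is $\int\chi_\lambda(F_0\pm tg)+O(1/N)$, because the window multiplies the covariance at lag $h$ by $1+O(|h|/N)$ and $\chi_\lambda$ is smooth. Moreover, $\int\chi_\lambda g=O(1/N)$.

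The same statements hold for $\partial_\lambda\chi_\lambda$. Since $\int\chi_\lambda F_0+2\sigma^2\int m_\lambda=\varrho(\lambda)-\int S_0$, we obtain
$$
\mathbb E_\pm\sup_\lambda|\mathcal L(\lambda)-\varrho_\pm(\lambda)-Y|\le C/N,\qquad\varrho_\pm=\varrho\pm2tG_P,
$$
where the random variable $Y$ does not depend on $\lambda$.

*Conclusion.* Let $D=|G_P(\lambda_0)-G_P(\lambda_1)|$. Bound $\min_\Lambda\varrho_+$ by its value at one endpoint and $\min_\Lambda\varrho_-$ by its value at the other. With the better assignment, (11) gives
$$
\bigl(\varrho_+(\lambda)-\min_\Lambda\varrho_+\bigr)+\bigl(\varrho_-(\lambda)-\min_\Lambda\varrho_-\bigr)\ge2tD\qquad(\lambda\in\Lambda).
$$
Put $\lambda=\widehat\lambda(b)$ and integrate against the minimum of the two data densities, which has mass at least $1/2$. The two regrets sum to at least $tD-C/N$. ∎

*Proof of Theorem 3.2(3).* For $R=0$, take $P=1$ in (5). The function $G_1$ is strictly decreasing, and (4) absorbs the term $C/N$.

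For general $R$, consider the functionals $P\mapsto G_P(1)-G_P(2)$ as $\mu$ varies. Suppose that they all vanish at $P$. Replacing $\mu$ by $\theta\mu$, multiplying by $\theta$ and letting $\theta\to\infty$ gives $\int P/\mu=0$ for every penalty. Taking $\mu=1+\theta P$ and differentiating at $\theta=0$ gives $P=0$. Finitely many of these functionals therefore control $\|P\|_\infty$ on $V_R$. Apply (5) to a maximizer in Definition 3.1 and use (4). ∎

## 4 Symmetric blurs: the radius and the diameter

For an even PSF, $\nu$ is real and typically vanishes along curves. The modulus then depends on whether a short-range noise spectrum can vanish along the same curves.

### 4.1 Three regimes

**Definition 4.1 (Regular PSF).** An even PSF is *regular* if

1. the set $Z=\{\nu=0\}$ is nonempty and $\nabla\nu\ne0$ on $Z$;
2. every irreducible factor of the Laurent polynomial $\sum_hp_hz^h$ over $\mathbb C$ vanishes somewhere on $|z_1|=|z_2|=1$.

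**Proposition 4.2 (Division and genericity).**

1. Let $p$ be regular and $0\ne P\in V_R$. If $P=0$ on $Z$, then $R\ge r$. If also $\nabla P=0$ on $Z$, then $R\ge2r$.
2. Fix a finite symmetric subset of $\mathbb Z^2$ containing $0$ and two linearly independent vectors. Among the even PSFs supported there for which $\nu$ changes sign, Lebesgue-almost all are regular.

The proof is in Appendix A.4. Uniform horizontal blur over $2r+1\ge3$ pixels is regular, because its roots in $z_1$ are simple and lie on the unit circle. A pixelated disc with $p_h=p_0$ for some $h\neq0$ satisfies $\int\nu\,(1-\cos h\cdot\omega)=0$. Its transfer function thus changes sign, and part 2 applies to its small perturbations. We do not claim regularity for any particular pixelation.

**Theorem 4.3 (Two thresholds).** Let $p$ be regular. Then
$$
\varepsilon_N\asymp\begin{cases}n^{-1/3},&R<r,\\ 1/\log n,&r\le R<2r,\\ 1,&R\ge2r.\end{cases}
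$$
For the identity penalty, $\mathcal R_N(\Lambda)\asymp\varepsilon_N$ when $\Lambda=\{\lambda_0,\lambda_1\}$ with $\lambda_0<\lambda_1$. The same holds for $\Lambda=[\lambda_0,\lambda_1]$ if $\lambda_0$ is small enough in terms of $p$ and $\lambda_1$. In the middle regime, these lower bounds assume $G_\nu(\lambda_0)\ne G_\nu(\lambda_1)$, which excludes only isolated values of $\lambda_0$ when $p_0\ne0$.

*Proof.* Let $\Psi_t$ be the flow of $\mathsf X=\nabla\nu/|\nabla\nu|^2$. For small $t_0$, the map $(z,t)\mapsto\Psi_tz$ is a diffeomorphism of $Z\times[-t_0,t_0]$ onto $\{a\le t_0\}$, and $\nu(\Psi_tz)=t$. Its Jacobian is bounded above and below. In particular, $|\{a\le\delta\}|$ is comparable to $\delta$ for small $\delta$.

For $P\in V_R$, Taylor's formula gives
$$
P(\Psi_tz)=P(z)+t\,\mathsf XP(z)+O(t^2\|P\|_\infty).
$$
By Proposition 4.2, $\int_Z|P|$ is a norm on $V_R$ if $R<r$, and $\int_Z(|P|+|\mathsf XP|)$ is a norm if $R<2r$. Here $Z$ carries arc length. Using $|\alpha+\beta|+|\alpha-\beta|\ge|\alpha|+|\beta|$, we obtain, for small $t>0$ and uniformly in $P$,
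$$
\int_Z\bigl(|P\circ\Psi_t|+|P\circ\Psi_{-t}|\bigr)\ge
\begin{cases}c\|P\|_\infty,&R<r,\\ ct\|P\|_\infty,&R<2r.\end{cases}\tag{12}
$$

*Below the radius.* Take $\delta=N^{-2/3}$. By (12) and (3), $c\delta\|P\|_\infty\le C\delta^2\|P\|_{(N)}$, so $\varepsilon_N\le C\delta$. By (1), $\|1\|_{(N)}\le C(\delta^{-1}+N\delta^{1/2})\le C/\delta$, which gives the reverse bound.

*Between the radius and the diameter.* By (12) and (2) with $\delta=N^{-1/2}$, we have $c\|P\|_\infty\log N\le\|P\|_{(N)}$. Conversely, $\nu\in V_R$, and (1) with $\delta=1/N$ gives $\|\nu\|_{(N)}\le C\log N$.

*From the diameter on.* Now $\nu^2\in V_R$ and $\|\nu^2\|_{(N)}\le1$.

*Regret.* The upper bounds are Theorem 3.2(1). For the lower bounds, use (5) with $P=1$, $\nu$ and $\nu^2$, respectively. Appendix A.3 extends (5) to the stated intervals. The functions $G_1$ and $G_{\nu^2}$ are strictly decreasing. The function $G_\nu$ is analytic and $\lambda G_\nu(\lambda)\to p_0$ as $\lambda\to\infty$, so it is nonconstant if $p_0\ne0$. ∎

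### 4.2 What the under-regularized discrepancy measures

In the first regime, the abstract weights of Section 3.3 can be replaced by double-model discrepancies. Take
$$
\alpha=N^{-4/3},\qquad\ell=N^{1/3}.
$$
Let $\mathsf S_h$ be the shift by $h\in\mathbb Z^2$. Reconstruct $y$ with the model $\widetilde A\mathsf S_h$, the identity penalty and the weight $\alpha$, and call the result $z^h$. Put
$$
D_h=\|z^0-z^h\|,\qquad\rho=\frac{a^2}{(a^2+\alpha)^2}.
$$
Define $\widehat P\in V_R$ by the linear equations
$$
\int\rho\,\widehat P\cos(h\cdot\omega)=\frac1n\Bigl(\|z^0\|^2-\frac12D_h^2\Bigr),\qquad|h|\le R .\tag{13}
$$
They have a unique solution, since $D_h=D_{-h}$ and $\rho>0$ almost everywhere. In words, $\widehat P$ is the noise spectrum that would by itself account for the size and the shift discrepancies of a heavily under-regularized reconstruction.

**Theorem 4.4 (An optimal double-model rule).** Let $p$ be regular and $R<r$. With the calibration (13), Steps 1–4 have regret at most $Cn^{-1/3}$ under Assumption 2.1, for every penalty and every $\Lambda$.

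*Proof.* Since $z^h=\mathsf S_h^*z^0$, the right side of (13) equals $\int\rho\,\Pi\cos(h\cdot\omega)$. Thus $\int\rho Q\widehat P=\int\rho Q\Pi$ for all $Q\in V_R$.

On the band $\sqrt\alpha\le a\le2\sqrt\alpha$ we have $\rho\ge c/\alpha$. By (12) and the Cauchy–Schwarz inequality,
$$
\int\rho Q^2\ge c\,\alpha^{-1/2}\|Q\|_\infty^2,\qquad Q\in V_R .
$$
Let $Q_h\in V_R$ satisfy $\int\rho Q_hP=\int P\cos(h\cdot\omega)$ for all $P\in V_R$. Taking $P=Q_h$ gives $\|Q_h\|_\infty\le C\sqrt\alpha$.

With $w=\rho Q_h$, the $h$th Fourier coefficient of $\widehat P-P_\eta$ is $\int w(\Pi-P_\eta)$. We have $a^2\rho\le1$ and $\rho\le1/\alpha$, and the coordinates $(z,t)$ give $\|\rho\|_2^2\le C\alpha^{-3/2}$. Lemma 3.4 now yields
$$
\mathbb E\|\widehat P-P_\eta\|_\infty\le C\Bigl(\alpha^{1/2}+\frac{\alpha^{-1/4}}N+\frac{\alpha^{-1/2}}{N\ell}\Bigr)\le CN^{-2/3}.
$$
Since $\ell/N=N^{-2/3}$, the claim follows from (8). ∎

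The rule need not know $R$. Using all shifts with $|h|<r$ covers every dependence range below the radius.

## 5 Convex penalties

Double-model methods are also used with total variation [15, 21]. For Gaussian noise, the calibration above supplies the covariance needed by Stein-type risk estimates [9, 19].

Let $A$ be the truncated convolution, with $\Omega'$ consisting of $\Omega$ and all sites that contribute to the data. Then $b=Ax^\circ+\eta$ with $x^\circ=x|_{\Omega'}$. Let $J_1,\dots,J_M$ be proper closed convex functions with domains in $[-1,1]^{\Omega'}$, for example multiples of total variation with a box constraint. Let $x^k(b)$ be a measurable minimizer of $\|Av-b\|^2+J_k(v)$, and put $y^k=Ax^k$. Adding the optimality inequalities for two data vectors shows that $y^k$ is $1$-Lipschitz in $b$. Denote its Jacobian by $\nabla y^k$.

Take $\widehat P$ from Section 3.3, and let $\widehat\Sigma$ be the Toeplitz matrix on $\Omega$ with this symbol. For $\beta>0$, put $\Gamma=(AA^*+\beta I)^{-1}$, and let $\widehat k$ minimize
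$$
\mathcal C_k=\|x^k\|^2-2\langle y^k,\Gamma b\rangle+2\operatorname{tr}(\widehat\Sigma\,\Gamma\,\nabla y^k).
$$
Unlike Step 3, this requires a solve for each candidate.

**Theorem 5.1 (Oracle inequality for convex penalties).** In addition to Assumption 2.1, let $\eta$ be a nonzero stationary Gaussian field independent of $x$. Then
$$
\frac1n\mathbb E\Bigl[\|x^{\widehat k}-x^\circ\|^2-\min_k\|x^k-x^\circ\|^2\Bigr]\le C\Bigl(\delta_N(\beta)+\frac{\varepsilon_N+\sqrt{M/n}}\beta\Bigr),
$$
where $\delta_N(\beta)=N^{-1}\mathbb E\|x^\circ-A^*\Gamma Ax^\circ\|$ and $C$ depends only on $p$ and $R$.

Suppose also that $\varepsilon_N\to0$, that $M=o(n)$, and that $x$ is a fixed weakly stationary field whose uncentred spectral measure gives no mass to $\{a=0\}$. Then the bound tends to zero for $\beta=(\varepsilon_N+\sqrt{M/n})^{1/2}$.

*Proof.* The noise covariance $\Sigma$ is positive definite with $\|\Sigma\|\le C$, so $\nabla y^k(b)$ exists almost surely. Expanding the square gives
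$$
\begin{aligned}
\tfrac12\bigl(\|x^k-x^\circ\|^2-\|x^\circ\|^2-\mathcal C_k\bigr)
={}&-\langle x^k,x^\circ-A^*\Gamma Ax^\circ\rangle+\operatorname{tr}\bigl((\Sigma-\widehat\Sigma)\Gamma\nabla y^k\bigr)\\
&+\bigl[\langle\Gamma y^k,\eta\rangle-\operatorname{tr}(\Sigma\Gamma\nabla y^k)\bigr].
\end{aligned}
$$
We bound the expected maximum over $k$ of the modulus of each term. Since $\|x^k\|\le CN$, the first contributes at most $Cn\delta_N(\beta)$. The noise spectral density differs from $P_\eta$ by $O(\ell/N)$, so $\mathbb E\|\Sigma-\widehat\Sigma\|\le C\varepsilon_N$, and the second contributes at most $Cn\varepsilon_N/\beta$.

For the third, we use the second-order Stein inequality [3, Theorem 2.1 and (2.6)]: for a standard Gaussian vector $\zeta$ and a Lipschitz map $F$,
$$
\mathbb E\bigl(\langle\zeta,F(\zeta)\rangle-\operatorname{div}F(\zeta)\bigr)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2 .
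$$
Apply it conditionally on $x$ to $F(\zeta)=\Sigma^{1/2}\Gamma y^k(Ax^\circ+\Sigma^{1/2}\zeta)$. The right side is at most $Cn/\beta^2$, so the third term contributes at most $C\sqrt{Mn}/\beta$. This proves the inequality.

Let $\varsigma$ be the spectral measure of a stationary scene. For fixed $\beta$, the series argument of Appendix A.2 shows that $(A^*\Gamma Ax^\circ)_j$ is within $C_\beta e^{-c_\beta d_j}$, in root mean square, of the scene filtered by $a^2/(a^2+\beta)$. Hence
$$
\limsup_N\delta_N(\beta)^2\le\int\frac{\beta^2}{(a^2+\beta)^2}\,d\varsigma .
$$
The right side tends to $\varsigma(\{a=0\})=0$ as $\beta\to0$. Since $\delta_N$ is nondecreasing in $\beta$, we have $\delta_N(\beta_N)\to0$ whenever $\beta_N\to0$. ∎

## 6 Conclusion

Whether one image determines its best Tikhonov weight, uniformly over scenes and finite-range noise, is decided by the zeros of the transfer function. For regular PSFs, the answer changes when the dependence range of the noise reaches the radius of the blur, and again when it reaches the diameter. Below the radius, shift discrepancies at a very small weight replace the prescribed target, and the transferred reconstruction approaches the oracle at the optimal rate.

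The results concern a growing field of view, with a fixed and exactly known PSF and a fixed range of weights. We have not tracked the constants, which deteriorate as $\lambda_0\to0$, and we report no numerical experiments. Errors in the PSF displace its zeros and are not covered. The optimal rate for nonquadratic penalties also remains open.

## Appendix A. Supporting arguments

### A.1 Proof of the moment bounds (7)

Condition on $x$. The covariance matrix of $\xi$ has entries of modulus at most $1$ and boundedly many nonzero entries per row. Its norm is therefore bounded, which gives the first inequality.

For the second, write $\langle\xi,W\xi\rangle=\sum Q_{jk}\eta_j\eta_k$ with $Q_{jk}=\varphi_j\varphi_kW_{jk}$. Then $\sum Q_{jk}^2\le n\|w\|_2^2$, and each $\operatorname{Cov}(\eta_j\eta_k,\eta_{j'}\eta_{k'})$ has modulus at most $1$.

Form a graph on the four labels $j,k,j',k'$ by joining those whose sites are within distance $R$. The covariance vanishes if a label is isolated, or if the components are $\{j,k\}$ and $\{j',k'\}$. In every other case, $(j',k')$ or $(k',j')$ is entrywise within distance $3R$ of $(j,k)$. Each pair therefore interacts with boundedly many others, and the variance is at most $C\sum Q_{jk}^2$. ∎

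### A.2 Proof of the transfer estimate (9)

For $\lambda\in[\lambda_0,\lambda_1]$, the matrix $H=A^*A+\lambda T$ is banded, with spectrum in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Thus
$$
x_\lambda(A)=c_2^{-1}\sum_{k\ge0}(I-H/c_2)^kA^*b .
$$
The matrix applied to $b$ in the $k$th term has entries bounded by $C\theta^k$, where $\theta=1-c_1/c_2<1$. They vanish beyond distance $C(k+1)$ from the diagonal. The supremum over $\lambda$ of the modulus of any coordinate of that term therefore has root mean square at most $C(k+1)^2\theta^k$.

After enlarging $[c_1,c_2]$, the same expansion and bounds hold for $\widetilde x_\lambda$. The two $k$th terms coincide at $j$ when $d_j>\ell+C(k+1)$, because the operators and the data agree on all sites involved. Summing over $k$ gives the following bounds in root mean square:
$$
\sup_\lambda\bigl(|x_\lambda(A)_j|+|\widetilde x_{\lambda,j}|\bigr)\le C,\qquad
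\sup_\lambda|x_\lambda(A)_j-\widetilde x_{\lambda,j}|\le Ce^{-c(d_j-\ell)_+}\qquad(j\in\Omega),
$$
$$
\sup_\lambda|\widetilde x_{\lambda,j}|\le Ce^{-c\operatorname{dist}(j,\Omega)}\qquad(j\notin\Omega).
$$
Moreover, $u_j=x_j$ if $d_j\ge\ell$, and $u_j=0$ outside $\Omega$.

Compare the two squared errors site by site, using the Cauchy–Schwarz inequality. Sites in $\Omega$ contribute at most $C\sum_{j\in\Omega}e^{-c(d_j-\ell)_+}\le CN\ell$, and the remaining sites contribute $O(N)$. ∎

### A.3 The lower bound on an interval

Let $p$ be regular, $\mu=1$ and $\Lambda=[\lambda_0,\lambda_1]$. It suffices to arrange (11). Use the variable $v=1/\lambda\in[v_1,v_0]$, where $v_i=1/\lambda_i$, so that
$$
U(v)=\int\frac{a^2v^2}{(1+a^2v)^2},\qquad B_S(v)=\int\frac S{(1+a^2v)^2}.
$$
For a smooth function $F$, let $F[v]$ be its second divided difference at $v_1,v,v_0$. Then $|F[v]|\le\frac12\max|F''|$, and $F$ minus its chord equals $(v-v_1)(v-v_0)F[v]$. Since $\varrho(v_0)=\varrho(v_1)$, we need only show that $\varrho[v]\le0$.

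Near $0$, the distribution of $\nu$ has a continuous positive density $\psi$. Rescaling by $\sqrt v$ gives
$$
U(v)\sim\tfrac\pi2\psi(0)\,v^{1/2},\qquad
U'(v)=\int\frac{2a^2v}{(1+a^2v)^3}\sim\tfrac\pi4\psi(0)\,v^{-1/2}\qquad(v\to\infty).
$$
The chord slope $K(v)=(U(v)-U(v_1))/(v-v_1)$ is positive and continuous on $[v_1,\infty)$ and tends to zero. Its derivative $(U'-K)/(v-v_1)$ is negative for large $v$. For $v_0$ large enough, therefore, $K(v_0)<K(v)$ for all $v<v_0$, and $K'(v_0)<0$. By compactness,
$$
U[v]=\frac{K(v_0)-K(v)}{v_0-v}\le-c_0<0\qquad\text{on }[v_1,v_0].
$$

Now let $S_*$ be the indicator of $\{a^2\le\delta\}$, with $0<\delta\le1$. Then
$$
0\le B_{S_*}''\le6\delta\int a^2S_*,\qquad
B_{S_*}(v_1)-B_{S_*}(v_0)\ge\frac{2(v_0-v_1)}{(1+v_0)^3}\int a^2S_* .
$$
The equation defining $\gamma$ gives $\gamma\,(B_{S_*}(v_1)-B_{S_*}(v_0))\le\sigma^2U(v_0)$. Hence $\gamma B_{S_*}''\le C\delta\sigma^2$, with $C$ independent of $\delta$. Also $|B_{|f|}''|\le C$. Thus
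$$
\varrho[v]\le-c_0\sigma^2+C\delta\sigma^2+Ct .
$$
Choose $\delta$ small, then $\sigma^2$ as in Section 3.4, and then $t/\sigma^2$ small. The right side is negative, so (11) and (5) hold. ∎

### A.4 Proof of Proposition 4.2

*Part 1.* Identify trigonometric polynomials with Laurent polynomials. Let $F$ be an irreducible factor of $\nu$, and choose a zero of $F$ on the torus. Since $\nabla\nu\ne0$ there, the cofactor $\nu/F$ does not vanish at that point. Hence $F$ is not a repeated factor, and it vanishes along an arc of $Z$.

Coprime polynomials in two variables have finitely many common zeros. Every Laurent polynomial vanishing on $Z$ is therefore divisible by each such $F$, and hence by $\nu$.

If $P=0$ on $Z$, then $P=\nu g$ with $g\ne0$. The Newton polygon of a product is the Minkowski sum of the polygons of its factors. The polygon of $\nu$ has diameter $2r$, and that of $P$ lies in a disc of radius $R$. Thus $R\ge r$.

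If also $\nabla P=0$ on $Z$, then $g\nabla\nu=0$ there. So $g$ vanishes on $Z$ and $\nu^2$ divides $P$, which gives $R\ge2r$.

*Part 2.* Fix the off-centre weights. By Sard's theorem, $0$ is a regular value of $\nu$ for almost every $p_0$. By Fubini's theorem, almost every sign-changing $\nu$ satisfies the first condition of Definition 4.1.

For the second condition we use Bertini's theorem [14, Théorème 6.3]: if a morphism from an irreducible complex variety to an affine space has image of dimension at least two, then the preimage of a general affine hyperplane is irreducible. Apply it to the map $z\mapsto(z^h+z^{-h})_h$ on $(\mathbb C\setminus\{0\})^2$, with one coordinate for each nonzero pair $\pm h$ in the support set. Two independent exponents make the fibres finite, so the image has dimension two.

The complex zero set of $\nu$ is therefore irreducible, unless the weights lie in a proper algebraic subset, whose real points form a null set. Outside that subset, $\nu$ has only one irreducible factor up to units. This factor vanishes on the torus whenever $\nu$ changes sign. ∎
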